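# Competing with the Empirical Risk Minimizer in the Fewest Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth, strongly convex problem in $\mathbb R^d$, one pass over $N$ samples and a few stored vectors are enough to match the excess risk $\sigma^2/N$ of the empirical risk minimizer (ERM). We ask how many bits of memory this takes, and how much accuracy is lost with fewer. Call $\frac12\log_2N$ bits a *word*, so that the answer itself occupies $d$ words. For fixed $d$ and $N\to\infty$ we prove the following.

1. An algorithm that may be stopped at any time can attain excess risk $\sigma_k^2/N$ with $d+k$ words, for an explicit problem-dependent constant $\sigma_k^2$. No budget short of $d+k+1$ words does better. In particular, matching the ERM takes $2d$ words.
2. Knowing $N$ in advance does not improve this trade-off if only one gradient of each sample is evaluated. For problems with a Lipschitz Hessian and $d\ge2$, it lowers the cost of matching the ERM to exactly $3d/2$ words.
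3. If $N$ is known and two gradients of each sample are evaluated, $d$ words suffice.

## 1 Introduction

Let $\mathcal D$ be a distribution over convex functions on $\mathbb R^d$, and let $w_*$ minimize
$$P(w)=\mathbb E_{\psi\sim\mathcal D}[\psi(w)].$$
From independent samples $\psi_1,\dots,\psi_N$ we want an estimate $\widehat w_N$ with small excess risk $\mathbb E[P(\widehat w_N)-P(w_*)]$. Under regularity conditions, the minimizer of $\sum_i\psi_i$ has excess risk $(\sigma^2+o(1))/N$, where $\sigma^2$ depends on the problem.

Frostig, Ge, Kakade and Sidford [9] showed that a single pass can reach this benchmark, constant included. Their algorithm, Streaming SVRG, has two features that look incidental. It evaluates the gradient of a sample at two points, which, as they note, takes it outside the usual oracle model. Its guarantee also applies only at the ends of stages whose lengths are fixed beforehand.

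They measure space in real numbers. We measure it in bits and ask: *what is the smallest excess risk attainable with a given memory?* Writing down $w_*$ to accuracy $N^{-1/2}$ takes $d$ words. A sum of $N$ gradients fluctuates over a range of $\sqrt N$, so tracking it sample by sample takes $d$ more. The issue is whether both costs must be paid at once, and what a partial payment buys.

### 1.1 This work

We determine the trade-off, with the exact constant in the risk and the exact leading constant in the memory.

1. For anytime algorithms, the optimal risk is a staircase function of the memory. Each whole word beyond the first $d$ buys one counter, to be shared among the directions of $\mathbb R^d$. A fraction of a word buys nothing.
2. The same staircase holds for algorithms that know $N$ but evaluate one gradient per sample.
3. The two features of Streaming SVRG, used together, halve the memory needed to match the ERM. Neither helps alone unless the problem class is made smoother.

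| Horizon | Access to a sample | Hessian of $P$ | Bits needed to match the ERM | Theorems |
|---|---|---|---|---|
| unknown | one gradient, or any greater access | continuous, or smoother | $d\log_2N$ | 1, 3 |
| known | one gradient | continuous | $d\log_2N$ | 1, 5 |
| known | one gradient | Lipschitz, $d\ge2$ | $\frac34d\log_2N$ | 2(b), 5 |
| known | two gradients | continuous | $\frac12d\log_2N$ | 2(a) |

*Table 1. Each entry is necessary and sufficient up to $o(\log N)$ bits.*

### 1.2 Related work

**Single-pass efficiency.** Stochastic Newton methods [24, 8] and averaged SGD [20] are asymptotically efficient. Finite-sample guarantees were developed in [9], building on SVRG [14], and later in [18, 13, 6]. These analyses treat the stored vectors as exact.

**Estimation with finite memory.** See [3] for a survey. Without a clock, the best $S$-state machine estimates the bias of a coin with squared error of order $1/S$, even from unlimited data [17]. Jain and Tyagi [12] explain this doubling of bits by showing that some parameter values are served by few states. We use a similar localization.

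With a clock, detecting a bias of order $N^{-1/2}$ takes $\Omega(\log N)$ bits [4], and this persists for biases up to about $N^{-1/3}$ [5]. Wu, Wang and Deng [26] determine, up to constant factors, the memory needed for rate-optimal mean estimation in high dimension. Other order-of-magnitude bounds concern regression and optimization in high or infinite dimension [22, 19, 21].

**Borrowed techniques.** Lemma 9 is a Markov chain form of the parabolic Alexandrov–Bakelman–Pucci estimate of Krylov [15] and Tso [23], proved by their contact-set method. A finite-difference form appears in [16]. The lower bounds also use the integration by parts behind the van Trees inequality [11], and the almost-everywhere formulation of efficiency [2].

Formula (1) below is the variational form of the $k$-support norm [1], and a similar allocation is used in gradient sparsification [25]. Algorithm 2 draws on coding with side information [27], multilevel telescoping [10], and the low-precision inner loop of [7].

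**Comparison to related work.** The bounds above for machines with a clock leave constant factors open, so they cannot separate the rows of Table 1. We know of no published work that identifies the asymptotic risk as a function of memory. Our results are, however, only asymptotic. They do not address growing dimension, and they do not improve the finite-sample guarantees cited above.

### 1.3 Organization

Section 2 gives the model, algorithms and theorems, and Section 3 specializes them to regression. Sections 4 and 5 prove the upper and lower bounds. The Appendix proves Corollary 4.

## 2 Main results

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|$ for the maximum norm, and $\|x\|_A^2=x^\top Ax$. Put
$$H=\nabla^2P(w_*),\qquad \Sigma=\mathbb E[\nabla\psi(w_*)\nabla\psi(w_*)^\top].$$
For $A\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define
$$\Phi_k(A)=\frac12\inf\Big\{\sum_j\frac{\lambda_j}{p_j}\ :\ 0<p_j\le1,\ \sum_jp_j\le k\Big\},\qquad \sigma_k^2=\Phi_k(H^{-1/2}\Sigma H^{-1/2}).\tag{1}$$
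Here $p_j$ represents the fraction of the stream during which direction $j$ has a counter. We have $\sigma_0^2=\infty$ and $\sigma_1^2=\frac12(\sum_j\sqrt{\lambda_j})^2$, while $\sigma_d^2=\frac12\operatorname{tr}(H^{-1}\Sigma)$ is the ERM constant $\sigma^2$. If $\Sigma\succ0$, then $\sigma_{d-1}^2>\sigma^2$.

The performance of an algorithm is measured by
$$\mathcal R(\mathcal D)=\limsup_{N\to\infty}N\,\mathbb E[P(\widehat w_N)-P(w_*)].$$
It *matches the ERM* on $\mathcal D$ if $\mathcal R(\mathcal D)\le\sigma^2$.

### 2.1 Assumptions

**Assumption 1.** Each $\psi$ is convex with $L$-Lipschitz gradient. The objective $P$ is $\mu$-strongly convex and twice continuously differentiable, and $\mathbb E\|\nabla\psi(w_*)\|^4<\infty$.

**Definition (Streaming algorithm).** After $t$ samples, the algorithm is in a state $M_t$ from a finite set, with $M_0$ fixed. The next state is a function of $t$, $M_t$, the next sample and fresh randomness. The estimate $\widehat w_t$ is a function of $(t,M_t)$. The memory $B_N$ is the base-2 logarithm of the largest number of states available at any time $t\le N$.

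An *anytime* algorithm uses the same rules for all $N$. A *known-horizon* algorithm may choose its rules according to $N$. A *$q$-gradient* algorithm sees a sample only through its gradients at $q$ points, drawn from a distribution that depends on $(t,M_t)$.

**Remark (What is charged).** As with read-once branching programs, the clock and the scratch space used within one step are free. This strengthens the lower bounds. Charging for the clock would add two words to the upper bounds, whatever $d$ is.

### 2.2 Algorithms

**Theorem 1 (Anytime).** For $1\le k\le d$, there is an anytime one-gradient algorithm with
$$B_N\le\tfrac{d+k}2\log_2N+O(\log\log N)$$
such that $\mathcal R(\mathcal D)\le\sigma_k^2$ for every $\mathcal D$ satisfying Assumption 1.

**Theorem 2 (Known horizon).**

(a) There is a known-horizon two-gradient algorithm with $B_N\le\frac d2\log_2N+O(\sqrt{\log N\log\log N})$ that matches the ERM under Assumption 1.

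(b) For $d\ge2$, there is a known-horizon one-gradient algorithm with $B_N\le\frac{3d}4\log_2N+O(\log\log N)$ that matches the ERM whenever Assumption 1 holds and $\nabla^2P$ is Lipschitz.

The algorithms, and the constants in their memory bounds, depend only on $d$ and $k$.

Let $b$ be the least power of two with $b\ge\log^2N$. A *digit* is $\log_2b$ bits. Let $J$ be the largest integer with $b^{2J+10}\le N$. Then a word is $J+O(1)$ digits, and
$$b^5N^{-1/2}\le b^{-J}<b^6N^{-1/2}.\tag{2}$$
Residues modulo $\Delta$ are represented in $[-\Delta/2,\Delta/2)$. We use four subroutines.

- **Count**$(n,s,\Delta)$ evaluates a real function $X$ on $n$ fresh samples. It clips each value to $[-s\sqrt n,s\sqrt n]$, rounds it randomly and without bias to an adjacent multiple of $s/b$, and adds it modulo $n\Delta$. This yields the mean $\bar X$ of the rounded values, modulo $\Delta$. The counter has $nb\Delta/s$ states, a number we always arrange to be an integer.
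- **Estimate**$(s,\epsilon,\Delta)$, whose arguments are powers of $b$, runs Count with $n=(bs/\epsilon)^2$ and rounds the result to a multiple of $\epsilon$. Its counter takes $\log_b(s/\epsilon)+\log_b(\Delta/\epsilon)+3$ digits. Vectors are estimated one coordinate at a time.
- **Descent** takes $b^2$ steps $y\leftarrow y-\widehat g/b$, with a fresh gradient estimate $\widehat g$ at each step.
- **Pilot** starts from $x_0=0$. For $j<J$, it obtains $x_{j+1}$ by Descent on $P$ from $x_j$, using Estimate$(1,b^{-j-1},b^{3-j})$.

**Algorithm 1 (Shared counters).** The estimate is a stored point $w$, kept at $0$ until a sufficiently large time that depends on $d$. A stage that begins after $N$ samples has length $n=\lceil N/b\rceil$ and step size $\gamma=n/(N+n)$.

1. *Repair.* Run Pilot. On obtaining $x_j$, for $j=0,\dots,J$, set $w\leftarrow x_j$ if $|w-x_j|>b^{3-j}$.
2. *Survey.* Using Estimate$(1,b^{-2},b)$, form $\widehat H$ from finite differences of $\nabla P$ at $w$ with step $1/b$. Form $\widehat\Sigma$ by estimating $\mathbb E[\nabla\psi(w)\nabla\psi(w)^\top]$ and adding $I/b$. Symmetrize both. Skip the rest of the stage unless $\widehat H\succeq I/b$ and $\widehat\Sigma\succ0$.
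3. *Allocate.* Take a basis with $u_i^\top\widehat Hu_j=\delta_{ij}$ and $u_i^\top\widehat\Sigma u_j=\widehat\lambda_j\delta_{ij}$. Choose integers $1\le q_j\le b$ with $\sum_j q_j\le kb$ to minimize $\sum_j\widehat\lambda_j/q_j$. Divide the remaining samples into $b$ blocks of equal length $m$, discarding fewer than $b$. List each index $j$ consecutively $q_j$ times, and deal the list cyclically to the blocks.
4. *Measure.* In each block, for each of its at most $k$ indices $j$, run Count$(m,1,\Delta)$ on $\langle u_j,\nabla\psi(w)\rangle$. Here $\Delta$ is $b^{10}N^{-1/2}$, rounded up so that $mb\Delta$ is an integer. Round the results to multiples of $b^{-3}N^{-1/2}$, and let $g_j$ be their average over the $q_j$ blocks.
5. *Update.* Set $w\leftarrow w-\gamma\sum_jg_ju_j$, rounded to the grid $b^{-3}N^{-1/2}\mathbb Z^d$.

The second algorithm is a stage of Streaming SVRG that erases its reference point while measuring the gradient there, and then recomputes the point. Write $x^{(i)}$ for $x$ rounded down to the grid $b^{-i}\mathbb Z^d$, and put $h=\lceil\sqrt J\rceil$.

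**Algorithm 2 (Erase and recompute).** Find$(0)$ returns $0$. For $j'\ge1$, Find$(j')$ runs Stage$(\max\{0,j'-h\},j')$. Stage$(j,j')$ sets $\Delta=b^{3-j}$ and $\epsilon=b^{-j'-1}$, and proceeds as follows.

1. *Tag.* Set $x\leftarrow\text{Find}(j)$. Store $x\bmod\Delta$, and set $g=0$.
2. *Erase.* For $i=j,j-1,\dots,11$ (no steps if $j\le10$), apply Estimate$(b^{1-i},\epsilon,\Delta)$ to $\nabla\psi(x^{(i)})-\nabla\psi(x^{(i-1)})$. Add the result to $g$ modulo $\Delta$, and keep only $x^{(i-1)}$ in place of $x^{(i)}$.
3. *Measure.* Apply Estimate$(1,\epsilon,\Delta)$ to $\nabla\psi(x^{(10)})$. Add the result to $g$ modulo $\Delta$, and erase $x^{(10)}$.
4. *Recompute.* Run Find$(j)$ again. Let $x$ be the point nearest to its output that has the stored tag.
5. *Solve.* Run Descent from $x$. The gradient estimate at $y$ is $g$ plus the result of Estimate$(b^{1-j},\epsilon,\Delta)$ on $\nabla\psi(y)-\nabla\psi(x)$. Return the last iterate, rounded to $b^{-j'}\mathbb Z^d$ and clipped to $[-b^2,b^2]^d$.

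The final output is that of Stage$(J,J+10)$, with one change to its own step 3. That step runs Count$(n,1,\Delta)$ on all $d$ coordinates at once and rounds to multiples of $\epsilon$. Here $n$ is the largest multiple of $1/\Delta$ that the sample budget allows.

### 2.3 Competing with the ERM

An algorithm *uses fewer than $\beta$ words* if $\liminf_N(B_N-\frac\beta2\log_2N)=-\infty$. Any unbounded saving counts.

A lower bound must concern a family of problems, since an algorithm could have one answer built in. Let $\Theta\subset\mathbb R^d$ be open. Call $\{\mathcal D_\theta\}_{\theta\in\Theta}$ *regular* if:

- each $\mathcal D_\theta$ satisfies Assumption 1 and has minimizer $\theta$;
- the Hessian $H(\theta)$ at the minimizer is continuous in $\theta$;
- the square root of the density of one observation is continuously differentiable in $L^2$ as a function of $\theta$, with nonsingular Fisher information $\mathcal I(\theta)$.

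**Theorem 3 (Anytime lower bound).** Let $0\le k<d$. Consider an anytime algorithm, with unrestricted access to each sample, that uses fewer than $d+k+1$ words. In every regular family, for almost every $\theta$,
$$\mathcal R(\mathcal D_\theta)\ge\Phi_k\big(H(\theta)^{1/2}\mathcal I(\theta)^{-1}H(\theta)^{1/2}\big).$$

For any $H,\Sigma\succ0$, the family $\psi(w)=\frac12\|w\|_H^2-\langle y,w\rangle$ with $y\sim\mathcal N(H\theta,\Sigma)$ has $\mathcal I=H\Sigma^{-1}H$. The bound is then exactly $\sigma_k^2$. The same constant is unavoidable near general problems.

**Corollary 4.** Let $1\le k<d$, and let the algorithm be as in Theorem 3. Suppose $\mathcal D$ satisfies Assumption 1, its losses are $C^2$, and $\Sigma\succ0$. For every $\epsilon>0$, there is a problem $\mathcal D'$ with $|d\mathcal D'/d\mathcal D-1|\le\epsilon$ and $\mathcal R(\mathcal D')\ge\sigma_k^2(\mathcal D')-\epsilon$.

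For the next theorem, fix an integer $r\ge2$ and a matrix $H_0\succ0$. Complete $C_c^\infty(\mathbb R^d)$ in the norm $\max_{0\le i\le r}\sup_w\|D^if(w)\|$, and let $\mathcal B$ be the open ball of radius $\lambda_{\min}(H_0)/2$ about $0$. For $f\in\mathcal B$, let $\mathcal D_f$ be the problem
$$\psi(w)=P_f(w)-\langle\zeta,w\rangle,\qquad P_f(w)=\tfrac12\|w\|_{H_0}^2+f(w),\qquad\zeta\sim\mathcal N(0,I).$$

**Theorem 5 (One-gradient lower bound).** Let $0\le k<d$. If a known-horizon one-gradient algorithm uses fewer than $\frac d{r-1}+k+1$ words, then $\mathcal R(\mathcal D_f)\ge\sigma_k^2(\mathcal D_f)$ for all $f\in\mathcal B$ outside a meagre set. In particular, this holds for a dense set of $f$.

**Remark (Deriving Table 1).** Take $k=d-1$ in Theorem 3, and in Theorem 5 with $r=2$ and $r=3$. This gives the first three lower bounds. For the fourth, suppose there are $o(N^{d/2})$ possible outputs along a subsequence. For any $R$, their neighborhoods of radius $R/\sqrt N$ have vanishing total volume, so $\mathcal R(\mathcal D_\theta)=\infty$ for almost every $\theta$.

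**Remark (Self-concordance).** For $r=3$, the problems $\mathcal D_f$ satisfy the self-concordance and kurtosis conditions of [9]. So the second gradient saves memory within the class studied there too.

**Remark (What is not determined).** Each step of the staircase is located only to within $O(\log\log N)$ bits. We match Theorem 5 for all $k$ when $r=2$, and at the ERM threshold when $r=3$ and $d\ge2$. We make no claim of tightness in the other cases.

## 3 Applications: regression under a memory budget

### 3.1 Linear least-squares regression

Let $\psi(w)=(Y-w^\top X)^2$, with $X$ bounded and $\mathbb E[XX^\top]\succ0$. Suppose $Y=\theta^\top X+\eta$, with independent noise $\eta\sim\mathcal N(0,v)$. This family is regular, $\mathcal I^{-1}=H^{-1}\Sigma H^{-1}$, and every $\lambda_j$ equals $2v$. By Theorems 1 and 3, the optimal anytime excess risk with $d+k$ words is asymptotically
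$$\frac dk\cdot\frac{dv}N,$$
which is $d/k$ times the classical rate. With fewer than $d+1$ words, even the order $1/N$ is unattainable.

### 3.2 Logistic regression

Ridge-regularized logistic regression with bounded covariates satisfies Assumption 1, whether or not the model is correct. It has $C^2$ losses and a Lipschitz Hessian. Theorems 1 and 2 therefore apply, and so does Corollary 4 when $\Sigma\succ0$.

The eigenvalues are now generally unequal. Giving the leading $k-1$ directions their own counters, and sharing the last counter among the rest, shows that
$$\sigma_k^2\le\frac12\sum_{j<k}\lambda_j+\frac12\Big(\sum_{j\ge k}\sqrt{\lambda_j}\Big)^2.$$
When the spectrum decays quickly, a few counters come close to the ERM.

## 4 Analysis of the algorithms

Throughout, $N$ is large. In accuracy bounds, $O(\cdot)$ and $o(\cdot)$ are deterministic but may depend on the problem. Memory and sample bounds hold on every run. Every loop has a fixed duration, so the clock determines the position in the program.

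### 4.1 Common lemmas

**Lemma 6 (Counts).** If $\mathbb EX^2=O(s^2)$, then with probability at least $1-N^{-5}$,
$$|\bar X-\mathbb EX|=O(s\log N/\sqrt n).\tag{3}$$
Moreover, $\operatorname{Var}\bar X\le(\mathbb EX^2+s^2b^{-2})/n$. If $s=1$ and $\mathbb EX^4=O(1)$, then $\mathbb E\bar X=\mathbb EX+O(n^{-3/2})$.

*Proof.* Clipping shifts the mean by at most $\mathbb EX^2/(s\sqrt n)$, and also by at most $\mathbb EX^4/(s\sqrt n)^3$. The rounded values are bounded by $2s\sqrt n$ and have second moment at most $\mathbb EX^2+s^2b^{-2}$. Bernstein's inequality gives (3). ∎

A count *fails* if it violates (3). Without failure, Estimate returns the residue of a number within $\epsilon$ of $\mathbb EX$. It returns that number itself if $|\mathbb EX|+\epsilon<\Delta/2$.

In each use below, the moment condition holds as long as no earlier count in the run has failed. For Algorithm 1, a run means one stage. A run has $O(N)$ counts, so it contains a failure with probability $O(N^{-4})$. All outputs have size $b^{O(1)}$, so failures contribute $O(N^{-3})$ to any expected squared error.

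**Lemma 7 (Descent).** Let $Q$ be $\mu$-strongly convex and $L$-smooth with minimizer $y_*$. Suppose each gradient estimate has error at most $e$. Then every iterate of Descent from $y_0$ is within $\|y_0-y_*\|+e/\mu$ of $y_*$, and the last is within $N^{-10}\|y_0-y_*\|+e/\mu$.

*Proof.* For $b\ge L$, we have $\|y_{t+1}-y_*\|\le(1-\mu/b)\|y_t-y_*\|+e/b$. Also $(1-\mu/b)^{b^2}\le N^{-10}$. ∎

**Lemma 8 (Pilot).** Pilot uses $O(N/b^6)$ samples. Always $x_j\in b^{-j-1}\mathbb Z^d$ and $|x_j|\le2b^4$. Computing $x_{j+1}$ takes one word and $O(1)$ digits in addition to $x_j$. Without failure, $|x_j-w_*|\le b^{1-j}$.

*Proof.* Level $j$ uses $db^{2j+6}$ samples and one counter of $j+O(1)$ digits at a time. Its iterates lie in $b^{-j-2}\mathbb Z^d$ and within $b^{4-j}$ of $x_j$, so their offsets from $x_j$ take $O(1)$ digits.

For accuracy, use induction on the levels and on the steps within a level. By Lemma 7, the iterates stay in a fixed bounded set and their gradients are $O(b^{1-j})$. This is well inside the range $b^{3-j}$, so every estimate has error at most $b^{-j-1}$ per coordinate. Hence $|x_{j+1}-w_*|=O(b^{-j-1})\le b^{-j}$. ∎

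### 4.2 With an unknown horizon

*Proof of Theorem 1.* **Memory.** The point $w$ has size $O(b^4)$. It lies on the grid of the pilot or on the grid of its last update. To keep the latter current, round $w$ as in step 5 even when a stage is skipped. Then $w$ takes $d$ words and $O(1)$ digits.

Step 1 enforces $|w-x_j|\le b^{3-j}$, so $x_j$ is determined by $w$ and $O(1)$ further digits. The matrices $\widehat H,\widehat\Sigma$ take $O(1)$ digits and determine the allocation. Each counter in step 4 has at most $b^{O(1)}\sqrt N$ states, and the running totals take $O(1)$ digits. At most $k$ word-sized counters are in use at once.

**One stage.** Suppose steps 1 and 2 have no failure. A replacement in step 1 changes $|w-w_*|$ from at least $b^{3-j}/2$ to at most $b^{1-j}$, so it decreases $\|w-w_*\|_H$. After step 1, the error $e=w-w_*$ satisfies $|e|\le2b^9N^{-1/2}$, whatever happened in earlier stages. Consequently,
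$$\widehat H=H+o(1),\qquad\widehat\Sigma=\Sigma+o(1),\qquad \widehat\lambda_j\ge\mathbb E\langle u_j,\nabla\psi(w)\rangle^2+b^{-2}.$$
The last inequality comes from the added term $I/b$.

Condition on these two steps. Let $\bar g_j$ be the average of the means $\bar X$ for index $j$, before modular reduction and final rounding, and put $\bar g=\sum_j\bar g_ju_j$. Since $\sum_ju_ju_j^\top=\widehat H^{-1}$, Lemma 6 gives
$$\mathbb E\bar g=\widehat H^{-1}\nabla P(w)+O(m^{-3/2}),\qquad \widehat H^{-1}\nabla P(w)=e+o(\|e\|).$$
The $u_j$ are orthonormal for $\widehat H$, and $mb=(1-o(1))n$. Hence
$$\mathbb E\|\bar g-\mathbb E\bar g\|_H^2\le(1+o(1))\sum_j\frac{\widehat\lambda_j}{q_jm}\le\frac{2\sigma_k^2+o(1)}n.$$
For the last step, compare with $q_j=\lfloor bp_j\rfloor$ for any fixed $p$ that is feasible in (1).

Without failure, each block mean is $O(b^9N^{-1/2})=o(\Delta)$, so modular reduction leaves it unchanged. The new error is then
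$$e'=\big(e-\gamma\widehat H^{-1}\nabla P(w)\big)-\gamma(\bar g-\mathbb E\bar g)+O(b^{-3}N^{-1/2}).$$
Separate the last term using $\|x+y\|_H^2\le(1+b^{-2})\|x\|_H^2+(1+b^2)\|y\|_H^2$. Since $\gamma\sim1/b$ and $\gamma/n=1/(N+n)$,
$$\mathbb E\|e'\|_H^2\le\big(1-(2-o(1))\gamma\big)\|e\|_H^2+\gamma\,\frac{2\sigma_k^2+o(1)}{N+n}.$$

**All times.** Let $a_i$ be the value of $N\,\mathbb E\|w-w_*\|_H^2$ at the start of stage $i$. Remove the conditioning, include the failures, and use $N+n=N/(1-\gamma)$. This gives
$$a_{i+1}\le\big(1-(1-o(1))\gamma_i\big)a_i+\gamma_i\big(2\sigma_k^2+o(1)\big).$$
As $\sum_i\gamma_i=\infty$, we conclude that $\limsup_i a_i\le2\sigma_k^2$.

Within a stage, the sample size changes by a factor $1+o(1)$. Unless this stage or the previous one has a failure, $\|w-w_*\|_H$ is $o(1)$ and does not increase before step 5. On that event, $P(w)-P(w_*)\le(\frac12+o(1))\|w-w_*\|_H^2$. The bound therefore holds at all times. ∎

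### 4.3 With a known horizon and two gradients

*Proof of Theorem 2(a).* **Correctness of Find.** We show by induction that, without failure, Find$(j)$ returns a point with $|x-w_*|\le b^{1-j}$. This holds for $j=0$.

In Stage$(j,j')$, the difference in step 2 has size $O(b^{1-i})$ by smoothness, and $x^{(10)}$ lies in a fixed bounded set. Thus Lemma 6 applies. The means estimated in steps 2 and 3 telescope to $\nabla P(x)$, and there are at most $b$ of them. Since $|\nabla P(x)|=O(b^{1-j})=o(\Delta)$, the stored residue satisfies
$$|g-\nabla P(x)|\le b^{-j'}.$$
The two outputs of Find$(j)$ differ by at most $2b^{1-j}<\Delta/2$. So step 4 recovers the original $x$ exactly.

Step 5 is Descent on $Q(y)=P(y)-\langle\nabla P(x)-g,y\rangle$. Its minimizer satisfies
$$\nabla P(y_*)=\nabla P(x)-g,\tag{4}$$
so $\|y_*-w_*\|=O(b^{-j'})$. Inductively, Lemma 7 keeps the iterates within $O(b^{1-j})$ of $x$, which justifies the scale and range of each estimate. The output is within $O(b^{-j'})\le b^{1-j'}$ of $w_*$.

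**Memory.** Let $m(j)$ be the number of digits used by Find$(j)$. At index $i$ of step 2, the point takes $di+O(1)$ digits and the counter takes $j'-i+O(h)$. Step 3 takes $j'+O(h)$ digits, and step 5 takes $dj+O(h)$. During the second recursive call, only the tag and $g$ are retained, which take $d(j'-j+7)$ digits. Therefore
$$m(j')\le\max\{m(j)+d(j'-j+7),\ dj'+O(h)\}.$$
The recursion has depth $O(h)$, so $m(J)\le dJ+O(h)$. The final stage obeys the same bound: while its $d$ counters of $J+O(1)$ digits are running, everything else takes $O(1)$ digits. This is the claimed memory.

**Samples.** The number $n(j)$ of samples used by Find$(j)$ satisfies $n(j')\le2n(j)+O(b^{2j'+8})$. Hence $n(J)=O(N/b^2)$. In the final stage, step 2 uses $O(b^{2J+4})$ samples and step 5 uses $b^{O(1)}$. So step 3 receives $n=N-o(N)$ samples.

**Risk.** In that step, put $\xi=\bar X-\nabla P(x^{(10)})$. Without failure, $|\xi|=O(\log N/\sqrt N)=o(b^{1-J})$. The correctness argument then applies with $g=\nabla P(x)+\xi+O(b^{-J-10})$. By (2) and (4),
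$$\widehat w_N-w_*=-H^{-1}\xi+o(\|\xi\|+N^{-1/2}).\tag{5}$$
Since $x^{(10)}\to w_*$, the clipped and rounded gradient at $x^{(10)}$ converges in $L^2$ to $\nabla\psi(w_*)$. Its bias is $O(N^{-3/2})$. Thus, conditionally on no earlier failure, $N\,\mathbb E[\xi\xi^\top]\to\Sigma$. Taylor expansion of $P$ now gives $\mathcal R(\mathcal D)\le\frac12\operatorname{tr}(H^{-1}\Sigma)$. ∎

### 4.4 With a known horizon and a Lipschitz Hessian

*Proof of Theorem 2(b).* Put $\Delta=b^{3-J}$, $\epsilon=b^{-J-7}$ and $i=\lceil J/2\rceil+7$. Run Pilot and keep only $a=x_J^{(i)}$, which takes $d/2$ words. Run Count$(n,1,\Delta)$ on all coordinates of $\nabla\psi(a)$, with $n$ the largest multiple of $1/\Delta$ that the budget allows. Keep the result, rounded to multiples of $\epsilon$, and the tag $a\bmod b^{1-i}$. Erase $a$.

Run Pilot again to get a point $x$, and recover $a$ from $x$ and the tag. Without failure, $|x-a|\le2b^{-i}=O(b^{-4}N^{-1/4})$. Since the Hessian is Lipschitz,
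$$\nabla P(x)-\nabla P(a)=b^{-4}\nabla P\big(a+b^4(x-a)\big)-b^{-4}\nabla P(a)+O(b^{-4}N^{-1/2}).$$
Measure the two terms on the right separately with Estimate$(b^{-4},\epsilon,\Delta)$, using $O(N/b^2)$ samples. Add their difference to the stored result modulo $\Delta$. Because $|\nabla P(x)|=o(\Delta)$, this yields
$$g=\nabla P(x)+\xi+o(N^{-1/2}),\qquad \xi=\bar X-\nabla P(a).$$

Finally, form $\widehat H$ at $x$ by finite differences with step $b^{-10}$, using Estimate$(1,b^{-20},b)$. Its error is $O(b^{-10})$. Output $x-\widehat H^{-1}g$ clipped to $[-b,b]^d$, or $0$ if $\widehat H$ is singular. As $|x-w_*|\le b^7N^{-1/2}$, equation (5) holds. Also $n=N-o(N)$, so the risk bound follows as before.

Up to $O(1)$ digits, the main count uses $3d/2$ words. Every other phase uses at most $d+1\le3d/2$ words. ∎

## 5 Lower bounds for finite-state algorithms

The conditional expectation of the final estimate is a martingale that takes few values at each time. We show that such a martingale can rarely move in more than $k$ directions at once, and then turn this into a bound on the risk.

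A *node* is a pair $(t,v)$, where $v$ is a state available at time $t<N$.

### 5.1 An occupation bound

**Lemma 9.** Let $(M_t)_{t\le N}$ be a finite-state Markov chain with $M_0$ fixed. Let $Y_t=y_t(M_t)$ be a martingale in $\mathbb R^m$ with $\|Y_N-Y_0\|\le R$. Let $\mathcal A$ be a set of nodes $(t,v)$ at which
$$\mathbb E\big[|\langle p,Y_{t+1}-Y_t\rangle|\ \big|\ M_t=v\big]\ge\epsilon\|p\|\quad\text{for all }p.$$
Then the expected number $U$ of visits to $\mathcal A$ satisfies
$$U^{m+1}\le(m+1)\,|\mathcal A|\,(2R/\epsilon)^m.$$

*Proof.* Discard states of probability zero, and assume $Y_0=0$. Let $u_t(v)$ be the expected number of visits at times $t$ and later, given $M_t=v$. For $(p,c)$ in the cone $R\|p\|<c\le U$, put
$$g_t(v)=c+\langle p,y_t(v)\rangle-u_t(v).$$
Then $g_0\le0$, and $g_N>0$ at every state. Assign $(p,c)$ to a node $(t,v)$ with $g_t(v)\le0$ and $t$ as large as possible.

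Given $M_t=v$, the increment $g_{t+1}(M_{t+1})-g_t(v)$ is positive. By the martingale property, its mean is $\mathbf 1\{(t,v)\in\mathcal A\}$. It follows that $(t,v)\in\mathcal A$, that the increment has mean absolute value $1$, and that $-1<g_t(v)\le0$.

Suppose $(p,c)$ and $(p',c')$ are assigned to the same node. Their increments differ by $\langle p-p',Y_{t+1}-Y_t\rangle$, so $\epsilon\|p-p'\|\le2$. For fixed $p$, the value $c$ lies in an interval of length $1$. The pairs assigned to one node therefore have volume at most $\omega_m(2/\epsilon)^m$, where $\omega_m$ is the volume of the unit ball. The whole cone has volume $\omega_mU^{m+1}/((m+1)R^m)$. ∎

### 5.2 An information inequality

For a matrix $T$, let $s_1(T)\ge\dots\ge s_d(T)$ be its singular values, and put $\|T\|_{(k)}^2=\sum_{j\le k}s_j(T)^2$. Inner products of matrices are Frobenius.

**Lemma 10.** Let $(M_t,x_t)$ be adapted to a filtration $(\mathcal F_t)$, with $M_t$ finite-valued, $M_0$ fixed and $x_t\in\mathbb R^d$. Suppose the law of $(M_{t+1},x_{t+1})$ given $\mathcal F_t$ depends only on $(t,M_t)$, and
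$$\mathbb E[x_{t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal F_t]\preceq I.$$
Let $F=F(M_N)\in\mathbb R^d$ satisfy $\|F\|\le\rho$. For a set of nodes $\mathcal V$, a number $\epsilon>0$ and $0\le k<d$, define
$$\widetilde x_{t+1}=x_{t+1}\mathbf 1\{(t,M_t)\in\mathcal V,\ \|x_{t+1}\|\le1/\epsilon\},\qquad \tau^2=\frac1N\sum_{t=1}^N\mathbb E\|x_t-\widetilde x_t\|^2,$$
$$\Gamma=\frac1{\sqrt N}\,\mathbb E\Big[F\sum_{t=1}^Nx_t^\top\Big],\qquad \nu=\frac{|\mathcal V|}{N^{(k+3)/2}}.$$
Then, for every $d\times d$ matrix $T$,
$$\mathbb E\|F\|^2\ge2\langle T,\Gamma\rangle-\|T\|_{(k)}^2-C_1(\rho\tau+\epsilon)-C_2\,\nu^{1/(k+2)},\tag{6}$$
where $C_1$ depends only on $d,T$, and $C_2$ only on $d,T,\rho,\epsilon$.

*Proof.* The martingale $Y_t=\sqrt N\,\mathbb E[F\mid\mathcal F_t]$ is a function of $(t,M_t)$. Put $D_t=Y_{t+1}-Y_t$ and $A_t=\mathbb E[D_t\widetilde x_{t+1}^\top\mid\mathcal F_t]$, which is also a function of the node. For every $p$,
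$$\|A_t^\top p\|^2\le\mathbb E[\langle p,D_t\rangle^2\mid\mathcal F_t],\qquad \epsilon\|A_t^\top p\|\le\mathbb E[|\langle p,D_t\rangle|\mid\mathcal F_t].\tag{7}$$
The first inequality and orthogonality of martingale increments give
$$\mathbb E\|F\|^2\ge\frac1N\sum_t\mathbb E\|D_t\|^2\ge\frac1N\sum_t\mathbb E\|A_t\|_F^2.$$
Also $\Gamma=\frac1N\sum_t\mathbb E[D_tx_{t+1}^\top]$. By Cauchy–Schwarz, $\Gamma$ is within $\rho\tau$ of $\frac1N\sum_t\mathbb EA_t$ in Frobenius norm.

Call a node *wide* if $s_{k+1}(A_t)>\epsilon$. At any other node, von Neumann's trace inequality gives
$$2\langle T,A_t\rangle-\|A_t\|_F^2\le\sum_j\big(2s_j(T)s_j(A_t)-s_j(A_t)^2\big)\le\|T\|_{(k)}^2+2d\|T\|\epsilon.$$
At a wide node, the left side is at most $\|T\|_F^2$. It remains to bound the expected number of visits to wide nodes.

Every wide node lies in $\mathcal V$. At such a node, $A_tA_t^\top\succeq\epsilon^2WW^\top$ for some $d\times(k+1)$ matrix $W$ with orthonormal columns. By the Cauchy–Binet formula, some set $S$ of $k+1$ rows has $|\det W_S|\ge2^{-d/2}$. All singular values of $W_S$ are at most $1$, so all are at least $2^{-d/2}$. By (7), for $p$ supported on $S$,
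$$\mathbb E[|\langle p,D_t\rangle|\mid\mathcal F_t]\ge2^{-d/2}\epsilon^2\|p\|.$$
For each $S$, apply Lemma 9 to the coordinates of $Y$ in $S$, with $m=k+1$ and $R=2\rho\sqrt N$. Summing over $S$, the expected number of visits to wide nodes is
$$O\big((|\mathcal V|N^{(k+1)/2})^{1/(k+2)}\big)=O\big(N\nu^{1/(k+2)}\big).\qquad∎$$

**Lemma 11.** If $G$ is invertible and $0\le k<d$, then
$$\sup_T\{2\langle T,G\rangle-\|T\|_{(k)}^2\}\ge2\Phi_k(GG^\top).$$

*Proof.* For $k=0$, both sides are infinite. Otherwise, let $\sqrt{\lambda_j}$ be the singular values of $G$. Choose $c>0$ so that the numbers $p_j=\min\{1,\sqrt{\lambda_j}/c\}$ sum to $k$. Let $T$ have the singular vectors of $G$ and singular values $t_j=\sqrt{\lambda_j}/p_j=\max\{\sqrt{\lambda_j},c\}$. Since $p_j=1$ whenever $t_j>c$,
$$\|T\|_{(k)}^2=\sum_jp_jt_j^2=\sum_j\lambda_j/p_j=\langle T,G\rangle.\qquad∎$$

Both lower bounds use the same cutoff. Fix a smooth $\chi\ge0$ with $\chi(t)=t$ on $[0,1]$, $\chi=0$ on $[3,\infty)$, and $|\chi'|\le1$. Put
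$$\varphi_R(z)=R\,\chi(\|z\|/R)\,z/\|z\|.$$
This map is the identity for $\|z\|\le R$ and vanishes for $\|z\|\ge3R$. It multiplies $z$ by a number in $[0,1]$, and its Jacobian satisfies $\|D\varphi_R\|\le1$.

### 5.3 Anytime algorithms

*Proof of Theorem 3.* Work along a subsequence on which $2^{B_N}=o(N^{(d+k+1)/2})$, and put $G(\theta)=H(\theta)^{1/2}\mathcal I(\theta)^{-1/2}$.

Suppose the claim fails on a set of positive measure. On that set $\mathcal R$ is finite, so $\sup_t t\,\mathbb E_\theta\|\widehat w_t-\theta\|^2<\infty$ by strong convexity. Apply Lemma 11 with rational matrices. We obtain one matrix $T$, a constant $C$ and a compact set $E$ of positive measure on which
$$2\mathcal R(\mathcal D_\theta)<2\langle T,G(\theta)\rangle-\|T\|_{(k)}^2,\qquad\sup_tt\,\mathbb E_\theta\|\widehat w_t-\theta\|^2\le C.\tag{8}$$

Fix $R$ and $\epsilon$. Put $Z=\sqrt N(\widehat w_N-\theta)$, and let $\dot\ell_t$ be the score of sample $t$. Apply Lemma 10 with
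$$F=H(\theta)^{1/2}\varphi_R(Z),\qquad x_t=\mathcal I(\theta)^{-1/2}\dot\ell_t,\qquad \mathcal V_\theta=\Big\{(t,v):\|\widehat w_t(v)-\theta\|\le\frac1{\epsilon\sqrt N}\Big\}.$$

**The left side.** The variable $F$ is bounded uniformly on $E$, vanishes when $\|Z\|\ge3R$, and satisfies $\|F\|\le\|Z\|_{H(\theta)}$. Taylor's theorem gives $\limsup_N\mathbb E_\theta\|F\|^2\le2\mathcal R(\mathcal D_\theta)$.

**The error terms.** For $t\ge\epsilon N$, Markov's inequality and (8) give $\Pr_\theta((t,M_t)\notin\mathcal V_\theta)\le C\epsilon$. Thus
$$\tau^2\le d(1+C)\epsilon+\mathbb E_\theta\big[\|x_1\|^2\mathbf 1\{\|x_1\|>1/\epsilon\}\big].$$
This bound is independent of $N$ and tends boundedly to zero with $\epsilon$. Each node belongs to $\mathcal V_\theta$ only for $\theta$ in a ball of radius $1/(\epsilon\sqrt N)$. Hence
$$\int_E\nu\,d\theta\le\omega_d\,\epsilon^{-d}\,2^{B_N}N^{-(d+k+1)/2}\to0.$$
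By Hölder's inequality, $\int_E\nu^{1/(k+2)}d\theta\to0$ as well.

**The main term.** The function $m_N(\theta)=N^{-1/2}\mathbb E_\theta\varphi_R(Z)$ is $C^1$, with
$$Dm_N=N^{-1/2}\,\mathbb E_\theta\Big[\varphi_R(Z)\sum_t\dot\ell_t^\top\Big]-\mathbb E_\theta D\varphi_R(Z).$$
Therefore $\Gamma=H^{1/2}\big(Dm_N+\mathbb E_\theta D\varphi_R(Z)\big)\mathcal I^{-1/2}$.

Now $m_N\to0$ uniformly, while $Dm_N$ is bounded on compact sets uniformly in $N$. Integration by parts shows that $Dm_N$ integrates to $o(1)$ against any smooth compactly supported function. By approximation in $L^1$, the same holds for any bounded measurable function supported on $E$. Finally, $\|\mathbb E_\theta D\varphi_R(Z)-I\|\le2C/R^2$ on $E$.

Integrate (6) over $E$. Let $N\to\infty$, using the reverse Fatou lemma on the left. Then let $\epsilon\to0$, and then $R\to\infty$. We obtain
$$\int_E2\mathcal R(\mathcal D_\theta)\,d\theta\ge\int_E\big(2\langle T,G(\theta)\rangle-\|T\|_{(k)}^2\big)\,d\theta,$$
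which contradicts (8). ∎

### 5.4 One-gradient algorithms

Here the state need not locate $w_*$. Instead, we perturb the problem so that only queries close to $w_*$ carry information.

*Proof of Theorem 5.* **A uniform bound on a ball.** The function $r_N(f)=N\,\mathbb E_f[P_f(\widehat w_N)-\min P_f]$ is continuous on $\mathcal B$. Indeed, there are finitely many outputs, and the law of the observations is continuous in total variation. The exceptional set is covered by the countably many sets
$$\{f:\sigma_k^2(\mathcal D_f)>c\}\cap\{f:r_N(f)\le c\text{ for all }N\ge N_0\},\qquad c\in\mathbb Q,\ N_0\in\mathbb N.$$
Each is the intersection of an open set with a closed set. If the exceptional set is not meagre, one of them therefore contains a ball $\mathcal B'$. We may take its center $f_0$ in $C_c^\infty$.

Write $P_0=P_{f_0}$, let $\theta_0$ be its minimizer, and put $H(\theta)=\nabla^2P_0(\theta)$. By Lemma 11 and continuity, there are $T$, $\eta>0$ and a small ball $\Theta_0$ about $\theta_0$ such that
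$$2\langle T,H(\theta)^{-1/2}\rangle-\|T\|_{(k)}^2\ge2c+\eta\qquad\text{for }\theta\in\Theta_0.\tag{9}$$

**A location served by few nodes.** Fix $R$, $K$ and $\epsilon$. Put $\delta=K'N^{-1/(2(r-1))}$, with $K'$ chosen below. Let $\mathcal V_\theta$ be the set of nodes whose query lies within $3\delta$ of $\theta$ with probability at least $\epsilon$. Then
$$\int|\mathcal V_\theta|\,d\theta\le\epsilon^{-1}N2^{B_N}\omega_d(3\delta)^d.$$
For each $N$, choose $\theta\in\Theta_0$ for which $|\mathcal V_\theta|$ is at most its average over $\Theta_0$. Along the subsequence given by the memory bound,
$$\nu=O\Big(2^{B_N}N^{-\frac12\left(\frac d{r-1}+k+1\right)}\Big)\to0.$$

**A local family.** For $\|u\|\le K$, put $w_u=\theta+u/\sqrt N$ and
$$f_u(w)=f_0(w)-\langle\nabla P_0(\theta),\varphi_1(w-\theta_0)\rangle-\langle\nabla P_0(w_u)-\nabla P_0(\theta),\varphi_\delta(w-\theta)\rangle.$$
If $\Theta_0$ is small enough, the first perturbation has norm less than half the radius of $\mathcal B'$. The second has norm $O(KN^{-1/2}\delta^{1-r})=O(K/K'^{\,r-1})$. Choose $K'\ge K+3R$ so large that every $f_u$ lies in $\mathcal B'$.

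For large $N$, within distance $\delta$ of $\theta$ we have $\nabla P_{f_u}(w)=\nabla P_0(w)-\nabla P_0(w_u)$. So the minimizer is $w_u$, and the Hessian in that ball is $H(\theta)+o(1)$. The ball contains every point within $3R/\sqrt N$ of $w_u$.

Put $Z=\sqrt N(\widehat w_N-w_u)$ and $F=H(\theta)^{1/2}\varphi_R(Z)$. Uniformly in $u$,
$$\mathbb E_u\|F\|^2\le2c+o(1),\qquad\mathbb E_u\|Z\|^2\le4c/\lambda_{\min}(H_0).$$

**Applying the inequality.** Let $q_t$ be the query to sample $t$, and put $x_t=D\varphi_\delta(q_t-\theta)\zeta_t$. These vectors satisfy the hypotheses of Lemma 10, and they vanish when $\|q_t-\theta\|>3\delta$. Hence
$$\tau^2\le d\epsilon+\mathbb E\big[\|\zeta\|^2\mathbf 1\{\|\zeta\|>1/\epsilon\}\big].$$
Given its query, observation $t$ has law $\mathcal N(\nabla P_{f_u}(q_t),I)$. The score for $u$ is therefore $N^{-1/2}H(w_u)\sum_tx_t$, and
$$D_u\mathbb E_u\varphi_R(Z)=N^{-1/2}\,\mathbb E_u\Big[\varphi_R(Z)\sum_tx_t^\top\Big]H(w_u)-\mathbb E_uD\varphi_R(Z).$$
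By the divergence theorem, the average of the left side over $\|u\|\le K$ is $O(R/K)$. So the average of $\Gamma$ is
$$H(\theta)^{-1/2}+O(R/K+R^{-2})+o(1).$$

Average (6) over $u$. Let $N\to\infty$, $\epsilon\to0$, $K\to\infty$ and $R\to\infty$, in that order. With (9), this gives $2c\ge2c+\eta$, a contradiction. So the exceptional set is meagre, and its complement is dense by Baire's theorem. ∎

## Appendix: Proof of Corollary 4

Let $z(\psi)$ be a bounded mean-zero vector that is close to $\nabla\psi(w_*)$ in $L^2(\mathcal D)$. For small $u$, define
$$d\mathcal D^u=(1+\langle u,z\rangle)\,d\mathcal D.$$
The losses are convex and the density is close to $1$, so $\mathcal D^u$ satisfies Assumption 1. By dominated convergence, its population gradient is jointly $C^1$ in $(w,u)$.

By the implicit function theorem, the minimizer $\theta(u)$ is $C^1$. Its Jacobian at $0$ is $-H^{-1}C$, where $C=\mathbb E[\nabla\psi(w_*)z^\top]$ is close to $\Sigma$ and hence invertible. Reparametrizing by $\theta$ gives a regular family, with
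$$\mathcal I(w_*)^{-1}=H^{-1}C\,\mathbb E[zz^\top]^{-1}C^\top H^{-1}.$$
This matrix tends to $H^{-1}\Sigma H^{-1}$ as $z\to\nabla\psi(w_*)$.

The function $\Phi_k$ is finite and concave in the eigenvalues, so it is continuous on positive definite matrices. Thus both $\sigma_k^2(\mathcal D^u)$ and the bound of Theorem 3 are continuous in $u$ near $0$. Choose $z$, and then a neighborhood of $0$, so that these two quantities differ by at most $\epsilon$ and $|\langle u,z\rangle|\le\epsilon$. By Theorem 3, almost every $u$ in that neighborhood gives the required $\mathcal D'$. ∎
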